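# Divergence and Lifetime of the Least Mean Fourth and Nonnegative Least Mean Fourth Algorithms for Stationary Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the stability of the least mean fourth (LMF) algorithm and its nonnegative version (NNLMF), without the independence assumption. The input is a Gaussian ARMA process with positive spectrum on a tapped delay line, and the noise is symmetric and sub-Gaussian. LMF diverges almost surely for every step-size $\mu$. NNLMF does so for every small $\mu$ if the constrained optimum is nonzero, and we determine when divergence occurs in these cases. For bounded noise and a fixed initialization (positive for NNLMF), the lifetime is $\exp\{(\Gamma+o(1))\mu^{-2/3}\}$ as $\mu\to0$, both for LMF and for NNLMF on a nonnegative system. One negative system coefficient shortens the NNLMF lifetime to $\exp\{\Theta(\mu^{-1/2})\}$. We also find the exponent for noise with Gaussian or lighter Weibull tails, and the critical exponent of the initialization. The constant $\Gamma$ is the value of a control problem. It has a closed form for independent regressors, and is strictly smaller for LMF on a white delay line with at least two taps.

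## I. Introduction

Adaptive filters driven by the cube of the error can outperform the least-mean-square algorithm when the measurement noise has light tails. The basic example is the LMF algorithm [2]. When the estimates must be nonnegative, the same nonlinearity can be combined with the multiplicative update of [3]. This gives the NNLMF algorithm.

The cubic error makes stability a delicate question. Nascimento and Bermudez [4] showed that LMF with Gaussian regressors has a nonzero probability of divergence for every step-size, and gave an approximation to that probability. The role of the initialization was studied through a mean-square model in [5], and a stabilizing normalization was proposed in [6]. For NNLMF, Ni, Yang, Chen, Richard and Bermudez [1] derived approximate moment recursions that presuppose convergence. They mapped regions of convergence and divergence by simulation, and left the theoretical stability analysis open.

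This paper gives that analysis for both algorithms, under the assumptions of Section III. On an infinite horizon there is no region of convergence to the optimum (Theorem 1). The relevant quantity is therefore the lifetime of the filter. As $\mu\to0$, for a moderate initialization, its logarithm has the following order (Theorem 2).

| Noise | LMF, or NNLMF on a nonnegative system | NNLMF on a system with a negative coefficient |
|---|---|---|
| Bounded, or tail at most $e^{-ct^\beta}$ with $\beta>4$ | $\mu^{-2/3}$ | $\mu^{-1/2}$ |
| Tail $e^{-\Theta(t^\beta)}$ with $2\le\beta\le4$ | $\mu^{-\beta/(\beta+2)}$ | $\mu^{-1/2}$ |

Divergence is instead immediate if the initial weights are much larger than $\mu^{-1/2}$ for LMF, or $\mu^{-1/3}$ for NNLMF. In the upper left entry of the table we also identify the leading constant (Theorem 3). Its evaluation (Theorem 4) shows that the independence assumption can give the wrong constant even in the limit of slow learning.

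Several ideas come from earlier work. Self-amplifying overshoots appear in [4] and in the study of explicit Euler schemes with superlinear drift [7], [8]. The passage from path costs to exit times follows Freidlin and Wentzell [9]. Related analyses of stochastic gradient methods treat light-tailed noise [10], heavy-tailed jumps [11] and large-step spikes [12]. Relative entropy is the standard Lyapunov function for multiplicative updates [13]. In our problem, slow fluctuations and isolated input bursts have costs of the same order, and both enter the constant.

Sections II and III give the model and the assumptions. Section IV proves divergence, Section V finds the lifetime exponent, and Section VI finds the constant. Section VII concludes. The longer calculations are in the appendices.

Throughout, $D_w$ is the diagonal matrix with diagonal $w$. The positive constants $c,C$ may change from line to line and may depend on the filter length and the signal model. "With high probability" (w.h.p.) means with probability tending to one as $\mu\to0$. Integer parts are omitted.

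## II. Nonnegative System Identification

The desired response is $d(n)=w^{*\top}u(n)+z(n)$, where $u(n)\in\mathbb R^M$ is the regressor and $z(n)$ is noise. With $v(n)=w(n)-w^*$, the error is $e(n)=z(n)-u^\top(n)v(n)$. Both algorithms have the form
$$w(n+1)=w(n)+\mu\,G(w(n))\,u(n)\,e^3(n),\tag{1}$$
where $G(w)=I$ for LMF and $G(w)=D_w$ for NNLMF. We write $G_j$ for the diagonal entries of $G$.

Let $R=\mathbb E\{uu^\top\}$, $\sigma_z^2=\mathbb E\{z^2\}$ and $m_6=\mathbb E\{z^6\}$. For Gaussian input and a fixed $w$, the mean fourth error increases with $v^\top Rv$. Its minimizer $w^{\rm o}$ is taken over all $w$ for LMF and over $w\ge0$ for NNLMF. Thus $w^{\rm o}\ne w^*$ only for NNLMF on a system with a negative coefficient. The optimality conditions give
$$(w-w^{\rm o})^\top Rv\ge(w-w^{\rm o})^\top R(w-w^{\rm o})\tag{2}$$
for feasible $w$. For NNLMF, $w^{\rm o}\neq0$ exactly when $(Rw^*)_j>0$ for some $j$. Let $\mathcal S$ be the support of $w^{\rm o}$ for NNLMF and the set of all taps for LMF.

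We measure the lifetime by the first overflow and by the time after which overflow is permanent:
$$\tau=\min\{n:\|w(n)\|>1/\mu\},\qquad \bar\tau=1+\sup\{n:\|w(n)\|\le1/\mu\}.\tag{3}$$

## III. Statistical Assumptions

**A.1)** The input follows one of two models. In the *delay-line model*, $u(n)=[s(n),\dots,s(n-M+1)]^\top$, where $s$ is a stationary zero-mean Gaussian ARMA process with strictly positive spectral density. In the *independent model*, the $u(n)$ are i.i.d. $\mathcal N(0,R)$ with $R\succ0$.

**A.2)** The noise is i.i.d., symmetric and independent of the input, with $\sigma_z^2>0$. For some $\beta\ge2$, $\mathbb P(|z|>t)\le e^{-ct^\beta}$ for large $t$. If $\beta\le4$, also $\mathbb P(|z|>t)\ge e^{-Ct^\beta}$ for large $t$.

**A.3)** The initial vector is deterministic. For NNLMF, its entries are positive and $w^{\rm o}\ne0$.

These assumptions hold throughout, and they cover all the signal models simulated in [1]. Bounded noise is the case $\beta>4$. We may take $\beta\le5$ without loss of generality.

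A *sample* is $s(n)$ in the first model and $u(n)$ in the second. In both models $u=H*g$, where $g$ is the i.i.d. standard Gaussian innovation sequence. The filter from innovations to samples and its inverse are causal and decay exponentially.

Let $\mathcal F_n$ be generated by the samples before time $n$ and the noise before time $n+2M$. Write $\mathbb P_n$ for probability given $\mathcal F_n$. There is $\rho<1$ such that, with
$$B(n)=1+\sum_{k\ge1}\rho^k\|\text{sample}(n-k)\|,\tag{4}$$
we have $\|\mathbb E\{u(n+k)|\mathcal F_n\}\|\le C\rho^kB(n)$ and $\mathbb E\{B(n+k)|\mathcal F_n\}\le CB(n)$. Given $\mathcal F_n$ and the whole noise sequence, the next $\ell=4M$ samples are Gaussian with a fixed nonsingular covariance.

## IV. Divergence Analysis

Let $\mathcal D=\{\|w(n)\|\to\infty\}$ and $\omega_j(\mu)=\mathbb E\log|1+\mu u_jd^3|$.

**Theorem 1.**

(a) For LMF, $\mathbb P(\mathcal D)=1$ for every $\mu>0$.

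(b) For NNLMF and every $\mu>0$, $w(n)1_{\mathcal D^c}\to0$ in probability. If $\max_j\omega_j(\mu)>0$, which holds for all sufficiently small $\mu$, then $\mathbb P(\mathcal D)=1$.

### A. Polynomial estimates

Over a bounded number of steps, the weights are polynomials of bounded degree in the data. Let $N$ bound these degrees.

The Carbery–Wright inequality [14] states that a nonzero polynomial $P$ of degree at most $N$ satisfies
$$\pi\{|P|\le\epsilon\|P\|_{L^2(\pi)}\}\le C_N\epsilon^{1/N}$$
for every log-concave probability measure $\pi$. All norms on these polynomials are equivalent in fixed dimension. This gives two facts about the vector $U$ of the next $\ell$ or fewer samples. Both remain true after conditioning on the noise.

**(P1)** If $P(x)\ne0$, then $\mathbb P_n(|P(U)|\le\epsilon|P(x)|)\le C(B(n)+\|x\|)\epsilon^{1/N}$.

**(P2)** Take a bounded number of polynomials and a centered cube of half-side $a\ge1$. On at least half of the cube, each polynomial has modulus at least $c$ times its maximum over the cube. The vector $U$ falls in this half with conditional probability at least $\exp\{-C(a^2+B(n)^2)\}$. The next value of $B$ is then at most $\rho B(n)+Ca$.

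Let $\hat w(n)$ be the final weight vector that would result if all samples from time $n$ on were zero, and put $\hat v=\hat w-w^*$. This vector is $\mathcal F_n$-measurable. It accounts for the samples still in the delay line.

One NNLMF step multiplies $w_j$ by $F_j(n)=1+\mu u_j(n)e^3(n)$. This is a polynomial in the last $M$ samples that equals one when they vanish. Hence (P1) gives
$$\mathbb P(|F_j(n)|\le\epsilon)\le C\epsilon^{1/N},\tag{5}$$
uniformly in $n$ and $\mu$. The same bound holds for the factors leading from $w(n)$ to $\hat w(n)$.

### B. Cascades

Let $\Delta_j(n)$ be the distance from $\hat w_j(n)$ to $\{w_j^*\}$ for LMF, and to $\{0,w_j^*\}$ for NNLMF. Put
$$\chi_j=\mu\Delta_j^2\ \ \text{(LMF)},\qquad \chi_j=\mu\Delta_j^2\max\{\Delta_j,|w_j^*|/2\}\ \ \text{(NNLMF)}.$$
A *cascade starts at $n$* on tap $j$ if $\Delta_j(n+m\ell)\ge2^m\Delta_j(n)>0$ for all $m\ge0$.

**Lemma 1.** If $\chi=\chi_j(n)>0$ and $B=B(n)$, the conditional probability of such a cascade is at least
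$$\max\big\{1-CB\chi^{-1/N},\ \exp\{-C(\chi^{-1/2}+B^2)\}\big\}.\tag{6}$$

*Proof.* Consider the test input made of $2M$ zeros, one impulse of amplitude $a$, and further zeros. In the independent model, use the regressors that this input would produce on a delay line. The impulse meets one tap at a time, so for this input
$$\hat w_j(n+\ell)=\hat w_j+\mu\,G_j(\hat w)\,a\,\big(z(n+2M+j)-a\hat v_j\big)^3,\tag{7}$$
where the hatted quantities on the right are taken at time $n$.

This is a quartic in $a$ whose leading coefficient has modulus at least $\Delta_j\chi$. By factoring, the amplitudes that give $\Delta_j(n+\ell)\le t$ lie in eight intervals of length $2(t/(\Delta_j\chi))^{1/4}$. So for each $A>0$, some $a\in[0,A]$ gives $\Delta_j(n+\ell)\ge cA^4\Delta_j\chi$.

Take $A=1$ and apply (P1) to $\hat w_j(n+\ell)$ and $\hat v_j(n+\ell)$. Doubling fails with probability at most $CB\chi^{-1/N}$. Each doubling multiplies $\chi_j$ by at least four. Summing over the rounds proves the first bound.

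For the second bound, use (P2) in round $m$ with half-side $a_m=1+C(4^m\chi)^{-1/4}$. This forces a doubling, and the successive values of $B$ satisfy $B_{m+1}\le\rho B_m+Ca_m$. After $m_0\le C(1+\log B+\log^+\chi^{-1})$ rounds, the first bound exceeds $1/2$. Finally,
$$\sum_{m<m_0}(a_m^2+B_m^2)\le C(\chi^{-1/2}+B^2).\qquad\blacksquare$$

For $n+(m-1)\ell\le k\le n+m\ell$, the vector $\hat w(n+m\ell)$ is a polynomial of bounded degree in $w(k)$ and nearby data. The data at time $k$ are almost surely $O(\log k)$, so a cascade implies $\mathcal D$ almost surely. W.h.p. the data are at most $C\log(k+1/\mu)$ for all $k$. Every cascade then satisfies
$$\|w(k)\|\ge c\,\big(2^m\Delta_j(n)\big)^{1/N}-C\log(k+1/\mu).\tag{8}$$

**Lemma 2.** Let $t>0$ and $A\ge1$. With conditional probability at least $\mathbb P(|z|>t)\exp\{-C(A^2+B(n)^2)\}$,
$$\Delta_j(n+\ell)\ge c\mu|G_j(\hat w(n))|\,t^3A,\qquad B(n+\ell)\le B(n)+CA.$$

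*Proof.* The noise value in (7) is independent of $\mathcal F_n$. Suppose its modulus exceeds $t$. The linear coefficient of (7) is then at least $\mu|G_j|t^3$ in modulus. By equivalence of norms, the range of (7) over $[0,A]$ is an interval of length at least $c\mu|G_j|t^3A$. Some point of this interval is at least a quarter of that length away from both $0$ and $w_j^*$. Apply (P2). ∎

### C. Proof of Theorem 1

Fix $\mu,\delta,B_0>0$. By Lemmas 1 and 2, $\mathbb P_n(\mathcal D)$ is bounded below by a positive constant whenever $B(n)\le B_0$ and $\max_j|G_j(\hat w(n))|\ge\delta$. By Lévy's zero-one law, this happens only finitely often on $\mathcal D^c$, almost surely. Since $B$ is stationary and ergodic, (a) follows.

For NNLMF, the same fact gives $\hat w(n)1_{\mathcal D^c}\to0$ in probability. The bound (5) for the factors from $w(n)$ to $\hat w(n)$ then gives $w(n)1_{\mathcal D^c}\to0$ in probability.

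Consequently, $\log|F_j(n)|-\log|1+\mu u_j(n)d^3(n)|$ tends to zero in probability on $\mathcal D^c$. Its negative part is bounded in $L^2$ by (5), so that part tends to zero in $L^1(\mathcal D^c)$. The ergodic theorem yields
$$n^{-1}\log|w_j(n)|\ge\omega_j(\mu)-o_{\mathbb P}(1)\quad\text{on }\mathcal D^c .$$
If $\omega_j(\mu)>0$, this is compatible with $w(n)\to0$ only when $\mathbb P(\mathcal D^c)=0$.

Finally, expand the logarithm on $\{|\mu u_jd^3|\le1/2\}$, and use (5) and Cauchy–Schwarz elsewhere. This gives $\omega_j(\mu)=3\mu\,\mathbb E\{d^2\}(Rw^*)_j+o(\mu)$, which is positive for some $j$ by A.3. ∎

## V. Lifetime Analysis

Define
$$\alpha=\begin{cases}\min\{2/3,\ \beta/(\beta+2)\},&w^{\rm o}=w^*,\\ 1/2,&w^{\rm o}\ne w^*.\end{cases}\tag{9}$$
Put $L=\mu^{-\alpha}$, $r=\mu^{\alpha-1/2}$ and $b=\log(1/\mu)$. Let $\nu=2$ for LMF and $\nu=3$ for NNLMF. As in [1], take $w(0)=k_0\psi$, where $\psi$ is fixed and $k_0\ge1$ may depend on $\mu$.

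**Theorem 2.**

(a) Suppose $k_0\le\mu^{-1/\nu+\varepsilon}$ for some $\varepsilon>0$. For every $\eta>0$ there are $c,C>0$ such that w.h.p.
$$e^{cL}\le\tau\le\bar\tau\le e^{CL},$$
and $\|w(n)-w^{\rm o}\|\le\eta$ for $\mu^{-3}\le n\le e^{cL}$. W.h.p. the NNLMF weights also stay positive up to time $e^{cL}$.

(b) If $\mu k_0^\nu\to\infty$ and the first entry of $\psi$ is nonzero, then $\bar\tau\le C\log(1/\mu)$ w.h.p.

Part (b) follows from the first bound in (6) and from (8). Indeed, $\hat w_0(0)=w_0(0)$, so $\chi_0(0)\to\infty$. In terms of the squared initial distance used in [1], the critical size for NNLMF is $\|v(0)\|^2=\mu^{-2/3+o(1)}$.

We now assume the initialization of part (a). The scales satisfy
$$\mu r^2L^2=1,\qquad \mu r^{-1}L^{1/2+3/\beta}\le1,\qquad L\le r^2/\mu,\qquad \mu^{1/6}\le r\le1.\tag{10}$$
These relations describe the mechanism. At distance $r$ from $w^*$, an input burst of energy $L$ starts a cascade. That distance can be reached by a noise outlier, or by a slow fluctuation of cost $r^2/\mu$. When $w^{\rm o}\neq w^*$, the constraint itself keeps the weights at a distance of order one.

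### A. Typical behavior

Divide time into *segments* of length $\mu^{-3}$. A segment is *typical* if two conditions hold.

- On the segment and within $\ell$ steps of it, $B$, $|z|$ and the sample norms are at most $b$.
- For every subinterval $I$ and every monomial $p$ of degree at most eight in $(u,z)$, we have $|\sum_I(p-\mathbb Ep)|\le b^9|I|^{1/2}$.

Appendix A adds one martingale bound to this definition.

A segment is atypical with probability smaller than every power of $\mu$. To see this, truncate $g$ and $z$ at $b$ and apply McDiarmid's inequality. Since $H$ is summable, the squared bounded differences sum to at most $Cb^{16}|I|$.

For LMF let $V(w)=\|v\|^2/2$. For NNLMF let
$$V(w)=\sum_i(w_i-w_i^{\rm o})-\sum_{i\in\mathcal S}w_i^{\rm o}\log(w_i/w_i^{\rm o}).$$
In both cases $G(w)\nabla V=w-w^{\rm o}$.

**Lemma 3.** For a small enough $c_0>0$ and all small $\mu$, the following hold on a typical segment.

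(a) On the first segment, the weights reach $\|w-w^{\rm o}\|\le\mu^{1/5}$. Until then they are $O(k_0)$ and, for NNLMF, positive.

(b) If $w^{\rm o}=w^*$, the weights cannot satisfy $\mu^{1/5}<\|v\|\le c_0$ throughout the segment.

(c) If $w^{\rm o}\ne w^*$, they cannot satisfy $\|v\|\le c_0$ throughout the segment.

(d) For NNLMF, fix $j$ with $(Rw^*)_j>0$. If $\|w\|\le c_0$ throughout the segment, then $\log|w_j|$ increases by at least $c\mu^{-2}$.

The proof is in Appendix A.

### B. Upper bound

Let $\mathcal A=\{\|v\|>c_0\}$ for LMF and $\mathcal A=\{\|v\|>c_0,\ \|w\|>c_0\}$ for NNLMF. We use four $\mathcal F_n$-measurable properties of a time $n$.

- It is *calm* if $B(n)\le b$ and $|z(k)|\le b$ for $n\le k<n+2M$.
- It is *settled* if it is calm and $\|w(n)-w^{\rm o}\|\le\mu^{1/5}$.
- It is *exposed* if it is calm and some choice of the next $M$ samples, with entries in $[-b,b]$, gives $w(n+M)\in\mathcal A$.
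- It is *favorable* if it is exposed, or if it is settled and $w^{\rm o}=w^*$.

**Lemma 4.** From an exposed time, with conditional probability at least $\exp(-C\mu^{-1/2})$, a cascade with $\Delta_j\ge c$ starts within $2\ell$ steps.

The proof is in Appendix B. The next lemma also controls what happens after failed excursions, during which weights may change sign or nearly vanish.

**Lemma 5.** Fix $\Lambda>0$. Suppose that from every favorable time, with conditional probability at least $e^{-\Lambda L}$, some $\Delta_j$ reaches $e^{1/\mu}$ within $\mu^{-2}$ steps. Then $\bar\tau\le e^{(\Lambda+\delta)L}$ w.h.p. for every $\delta>0$.

*Proof.* Consider the first $J=\mu^3e^{(\Lambda+\delta/2)L}$ segments. By Markov's inequality, w.h.p. at most $\mu^3J$ of them are atypical.

If a typical segment visits $\mathcal A$ at time $n\ge M$, then $n-M$ is exposed. A typical segment that avoids $\mathcal A$ has small steps, so it stays in one ball of radius $c_0$ about $w^*$ or $0$. The first case produces a settled time if $w^{\rm o}=w^*$, and is impossible otherwise, by Lemma 3(b) and (c).

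Let $J_0$ count the typical segments spent in the ball about $0$. This case arises only for NNLMF. By (5) and $L=o(1/\mu)$, w.h.p. all factors in the $J$ segments have modulus at least $e^{-1/\mu}$. So no segment lowers $\log|w_j|$ by more than $\mu^{-4}$. If $J_0>0$, Lemma 3(d), evaluated at the end of the last such segment, gives
$$0\ge-C+c\mu^{-2}J_0-\mu^{-4}(J-J_0).$$
Hence $J-J_0\ge c\mu^2J$. Thus w.h.p. there are at least $c\mu^2J$ favorable times separated by more than $\mu^{-2}$ steps.

Select such times successively as stopping times. The probability that $c\mu^2J$ successive attempts all fail is at most $(1-e^{-\Lambda L})^{c\mu^2J}$, which tends to zero.

Let $n_*$ be the first time at which some $\Delta_j\ge e^{1/\mu}$. W.h.p. $B\le1/\mu$ up to time $e^{(\Lambda+\delta)L}$, so (6) shows that a cascade starts at $n_*$ w.h.p. Then (8) gives $\bar\tau\le n_*$. ∎

Lemmas 4 and 5 prove the upper bound of Theorem 2 when $w^{\rm o}\ne w^*$.

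Suppose $w^{\rm o}=w^*$ and $\beta\le4$. At a settled time, apply Lemma 2 with $j\in\mathcal S$, $A=\sqrt L$ and $t=L^{1/\beta}$. The second relation in (10) is now an equality. So with probability at least $e^{-CL}$ we reach $\Delta_j\ge cr$ and $B\le C\sqrt L$. Then $\chi_j\ge cL^{-2}$, and Lemmas 1, 4 and 5 give the upper bound.

The case $w^{\rm o}=w^*$, $\beta>4$ is covered by Theorem 3.

### C. Separation of bursts and slow motion

Fix $T\ge1$ and a *window* $[n_0,n_0+T/\mu]$. We condition on $\mathcal F_{n_1}$ in one of two situations:

- $n_1=n_0-1/\mu$ and $B(n_1)\le1/\mu$;
- $n_1=n_0$ is calm.

Call a probability *negligible* if it is $o(e^{-\Lambda L})$ for every $\Lambda$. The event $B(n_1)>1/\mu$ has negligible probability, so the first choice is used in union bounds.

Let $\gamma(k)=L^{-1/2}g(k)1\{\|g(k)\|>b\}$ from $n_1$ to the end of the window, and $\gamma(k)=0$ elsewhere. Put
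$$x=H*\gamma,\qquad u^\flat=u-\sqrt L\,x,\qquad z^\flat=z1\{|z|\le b\},\qquad z^\sharp=z-z^\flat,$$
$$\xi(n)=\frac\mu r\sum_{k=n_0}^{n-1}u^\flat(k)\,z^\flat(k)^3 .$$
In the window, $\|u^\flat\|\le Cb$.

Let $\mathcal G$ be the following event. On every subinterval of length at most $\mu^{-9/10}$, the sum of each monomial of degree two or four in $(u^\flat,z^\flat)$ is within $\mu^{-4/5}$ of the stationary mean of the corresponding untruncated sum. McDiarmid's inequality bounds the failure probability by $\exp(-c\mu^{-7/10}b^{-8})$, which is negligible. The conditioned data change these sums by only $O(b^4)$.

The window is *$\Lambda$-regular* if $\mathcal G$ holds and
$$\|\gamma\|_2^2\le\Lambda,\qquad\sum|z^\sharp|^\beta\le\Lambda L,\qquad\max\|\xi\|\le\Lambda\sqrt T .$$
For each $a<1$ and small $\mu$, a direct Gaussian integral gives
$$\mathbb E\exp\big(aL\|\gamma\|_2^2/2\big)\le2 .\tag{11}$$
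Similarly, $\mathbb E\exp(c\sum|z^\sharp|^\beta)\le2$.

Given the input, $\xi$ has independent symmetric increments of size $o(1/L)$, apart from at most $2M$ conditioned ones. If the input satisfies its part of $\mathcal G$, the covariance of $\xi(n_0+t/\mu)$ is $(\mu/r^2)(m_6Rt+o(1))$. Bernstein's maximal inequality and (10) therefore give
$$\mathbb P(\text{the window is not }\Lambda\text{-regular})\le\exp\{-c\min(\Lambda,\Lambda^2)L\}\tag{12}$$
for small $\mu$, with $c$ independent of $T$ and $\Lambda$.

Set $y=v/r$, $D=G(w^*)$ and
$$f(y)=-3(\sigma_z^2+r^2y^\top Ry)Ry,\qquad \theta(n)=\frac\mu r\sum_{k=n_0}^{n-1}u(k)e^3(k).$$

**Lemma 6.** Fix $K,T,\Lambda$. On a $\Lambda$-regular window, up to and including the first time that $\|y\|>K$,
$$\theta(n)=\xi(n)+\sum_{k=n_0}^{n-1}\big[\mu f(y(k))+W(k)\big]+o(1),\tag{13}$$
where $\sum\|W(k)\|\le C_K(\Lambda+\Lambda^2)+o(1)$ and $C_K$ does not depend on $T$. If $\alpha=2/3$ and $\beta>4$, one may take $W(k)=-x(k)(x^\top(k)y(k))^3$.

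If $r\to0$, then $y(n)=y(n_0)+D\theta(n)+O(r)$, and for NNLMF
$$w_i(n)=w_i(n_0)\exp\{r\theta_i(n)+O(r^2)\}.\tag{14}$$
If $r=1$ and $\Lambda$ is small, (14) holds with error term $O(\Lambda^2)+o(1)$.

The proof is in Appendix C.

### D. Lower bound

Let $n_s\le\mu^{-3}$ be the settled time supplied w.h.p. by Lemma 3(a). Note that $\mu^{1/5}=o(r)$. We first control the zero coefficients of a nonnegative system.

**Lemma 7.** Consider NNLMF with $r\to0$, and fix $K,\eta,\Lambda_0>0$. W.h.p., from $n_s$ until time $e^{\Lambda_0L}$ or the first exit from $\{\|y\|\le K\}$, the weights are positive and $Z=\sum_{i\notin\mathcal S}y_i\le\eta$.

*Proof.* By (12), there is $\Lambda$ such that, for each fixed $T$, w.h.p. all windows before $e^{\Lambda_0L}$ are $\Lambda$-regular. By (14), positivity is preserved and $Z$ changes by $o(1)$ within a window. It suffices to show that $Z$ decreases over a complete window that starts with $Z\ge\eta/2$.

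Let $\bar y$ be the time average of $y$ on such a window. At its end, (13) gives $\theta=-3\sigma_z^2TR\bar y+O(\sqrt T)$, with a constant independent of $T$. The entries of $\theta$ in $\mathcal S$ are $O(1)$, because $\|y\|\le K$. Outside $\mathcal S$, $\bar y_i=y_i(n_0)+o(1)$. Hence
$$\sum_{i\notin\mathcal S}y_i(n_0)\theta_i=\bar y^\top\theta+O(1)\le-cT\eta^2+O(\sqrt T)\le-1$$
for large $T$. By (14), $Z$ decreases. ∎

Now fix a small $\Lambda$ and take $T=1$. By (12), for small $c$, w.h.p. every window starting before $e^{cL}$ is $\Lambda$-regular.

*Case $r=1$.* By Lemma 6 and Gronwall's inequality, the weights follow $\dot w=G(w)f(w-w^*)$ on each window, with error $O(\Lambda)+o(1)$. By (2), $V$ decreases strictly along this flow at feasible points other than $w^{\rm o}$. So for any $a>0$, the time-one map sends the compact feasible set $\{V\le a\}$ into $\{V\le a'\}$ for some $a'<a$. For small $\Lambda$, induction over the windows keeps $V\le2a$, and (14) preserves positivity. Choose $a$ according to $\eta$.

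*Case $r\to0$.* By Lemmas 6 and 7, $y$ follows $\dot y=-3\sigma_z^2DRy$ on the subspace $\mathbb R^{\mathcal S}$, with an arbitrarily small error per window. This flow contracts the norm
$$|y|=\Big(\sum_{i\in\mathcal S}y_i^2/D_{ii}\Big)^{1/2}$$
at a fixed rate. Induction keeps $\|y\|<1$.

This proves the lower bound and the confinement statement of Theorem 2. ∎

## VI. The Lifetime Constant

Assume now that $w^{\rm o}=w^*$ and $\beta>4$, so that $L=\mu^{-2/3}$ and $r=\mu^{1/6}$. Lemma 6 leads to a control problem on $\mathbb R^{\mathcal S}$ with two kinds of move.

- A *drift* solves $\dot y=D(-3\sigma_z^2Ry+\zeta(t))$ for a finite time. Its cost is $I(\zeta)=\frac1{2m_6}\int\zeta^\top R^{-1}\zeta\,dt$.
- A *burst* is a regressor sequence $x=H*\gamma$ generated by finitely many nonzero samples. It applies the maps $y\mapsto y-Dx(k)(x^\top(k)y)^3$ in order. Its cost is $\|\gamma\|_2^2/2$.

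A *path* is a finite concatenation of moves. Define
$$\Gamma=\lim_{K\to\infty}\ \inf\{\text{cost of a path from }0\text{ that ends with }\|y\|\ge K\}.\tag{15}$$

**Theorem 3.** If $w^{\rm o}=w^*$ and $\beta>4$, then $0<\Gamma<\infty$. With the initialization of Theorem 2(a), both $\mu^{2/3}\log\tau$ and $\mu^{2/3}\log\bar\tau$ converge in probability to $\Gamma$.

The proof is in Appendix D. To evaluate $\Gamma$, let $\lambda$ be the largest eigenvalue of $D^{1/2}RD^{1/2}$, and put
$$\Gamma_*(\kappa)=3\left(\frac{3\sigma_z^2\kappa^2}{16\,m_6\lambda^2}\right)^{1/3},\qquad\kappa_0=\frac{\sqrt{71+17\sqrt{17}}}{4}\approx2.9696 .$$

**Theorem 4.** Assume $w^{\rm o}=w^*$ and $\beta>4$.

(a) In the independent model, $\Gamma=\Gamma_*(\kappa_0)\approx3.547\,(\sigma_z^2/(m_6\lambda^2))^{1/3}$.

(b) In the delay-line model, $\Gamma\ge\Gamma_*(\sqrt2)$. For white input, also $\Gamma\le\Gamma_*(\kappa_0)$.

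(c) For LMF on a white delay line, $\Gamma<\Gamma_*(\kappa_0)$ whenever $M\ge2$. Moreover, $\limsup_{M\to\infty}\Gamma\le\Gamma_*(\sqrt3+1/3)$.

Thus, for a long white LMF filter, the true constant is between $0.60$ and $0.79$ times the one obtained with independent regressors.

*Proof.* **Drifts.** Put $q=3\sigma_z^2/m_6$. Completing the square gives
$$\frac d{dt}\,q|y|^2\le\frac{\zeta^\top R^{-1}\zeta}{2m_6},$$
with equality for $\zeta=6\sigma_z^2Ry$. That control reverses the stable flow. So the infimum cost of drifting from $0$ to $y$ is $q|y|^2$.

**Bursts.** In the coordinates $D^{-1/2}y$ on $\mathcal S$, one step multiplies the state by a symmetric matrix. Its eigenvalues are $1$ and
$$F=1-p\,(x^\top y)^2,\qquad p=x^\top Dx\le\lambda\,x^\top R^{-1}x .\tag{16}$$
With $t=p^2|y|^2$, it follows that $|y^+|\le|y|\max\{1,t-1\}$.

In the independent model, the step costs at least $p/(2\lambda)$. If $t>2$,
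$$\frac1{|y|}-\frac1{|y^+|}\le p\,\frac{t-2}{\sqrt t\,(t-1)}\le\frac p{\kappa_0}.$$
Here we used that $\sqrt t(t-1)/(t-2)$ has minimum $\kappa_0$ on $t>2$, attained at $t_0=(5+\sqrt{17})/2$. So a burst from $y_1$ to $y_2$ costs at least
$$\frac{\kappa}{2\lambda}\Big(\frac1{|y_1|}-\frac1{|y_2|}\Big),\qquad\kappa=\kappa_0 .$$

On a delay line, the cost of a whole burst is at least $\frac12x^\top(k)R^{-1}x(k)$ for every $k$. Its first expanding step has $p^2|y_1|^2>2$. The same lower bound therefore holds with $\kappa=\sqrt2$.

**Lower bounds.** Let $\Psi(a)=\int_0^a\min\{2qt,\ \kappa/(2\lambda t^2)\}\,dt$. No move raises $\Psi(|y|)$ by more than its cost. Hence
$$\Gamma\ge\Psi(\infty)=\min_{a>0}\Big(qa^2+\frac\kappa{2\lambda a}\Big)=\Gamma_*(\kappa).$$

**Upper bounds.** In the independent model, let $\phi$ be a unit eigenvector for $\lambda$. Drift to $aD^{1/2}\phi$. Then repeatedly use $x=\sqrt p\,RD^{1/2}\phi/\lambda$ with $p^2|y|^2=t_0$. Each step costs $p/(2\lambda)$ and multiplies $|y|$ by $t_0-1$. The total burst cost is $\kappa_0/(2\lambda a)$, which proves (a).

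On a white delay line, isolated impulses do the same on the tap with the largest $D_{ii}$. This proves (b). On any delay line, impulses have cost proportional to their squared amplitude, so the same construction gives $\Gamma<\infty$.

**Part (c).** By scaling, a sequence of bursts that drives the first unit vector to infinity, with sum of squared samples $\kappa$, gives $\Gamma\le\Gamma_*(\kappa)$.

Use two consecutive samples $a_1,a_2>0$, and let $c_j$ be the value of tap $j$ just after it meets $a_1$. Then
$$c_0=1-a_1^4,\qquad c_{j+1}=-a_1a_2^3c_j^3,$$
and tap $j$ ends at $c_j(1-a_2^4c_j^2)$.

First take $a_1^4=t_0$ and $a_2^4=t_0/(t_0-1)^2$. These are the first two amplitudes of the isolated-impulse scheme, which reaches $(t_0-1)^2$ after them. Here $|c_1|=(a_1/a_2)t_0|c_0|>|c_0|$, so tap 1 ends with modulus greater than $(t_0-1)^2$. Finishing with isolated impulses gives a total strictly below $\kappa_0$.

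Next take $a_1^2=\sqrt3$ and $a_2^2=1/3$. The quantity $a_1a_2^3c_j^2$ starts at $4\cdot3^{-5/4}>1$ and is cubed at each tap. So the final value of the last tap diverges in modulus as $M\to\infty$, and the remaining cost tends to zero. ∎

## VII. Conclusion

Under A.1–A.3, neither LMF nor NNLMF converges to its optimum at a constant step-size. For small step-sizes and moderate initializations, they stay near the optimum for a stretched-exponential time and then diverge. The example of [1] has negative coefficients and bounded noise, so its log-lifetime is of order $\mu^{-1/2}$. Replacing those coefficients by zero raises the order to $\mu^{-2/3}$.

The lifetime results are asymptotic in $\mu$, with $M$ fixed. When $w^{\rm o}\ne w^*$ or $\beta\le4$, we have determined the order of the log-lifetime but not its leading constant. For delay lines with $M\ge2$, the constant is given by (15) and bounded in Theorem 4, but we have no closed form.

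## Appendix A: Proof of Lemma 3

**Parts (a) and (b).** At the start of a block put
$$X=1+\|w\|,\qquad \epsilon=\mu X^\nu,\qquad \delta=\|w-w^{\rm o}\|/X,$$
and let the block have $m=\epsilon^{-1/2}$ steps. While $X\le Ck_0$, $\epsilon$ is bounded by a positive power of $\mu$. Each step has size at most $Cb^4\epsilon X$, and the NNLMF factors are $1+o(1)$. Taylor's formula gives
$$V(w(n+1))-V(w(n))\le\mu e^3u^\top(w-w^{\rm o})+C\mu^2\|u\|^2e^6 .$$

The gradient of $e^3u^\top(w-w^{\rm o})$ in $w$ is $O(b^4X^3)$, and $w$ moves by $O(b^4\epsilon^{1/2}X)$ within the block. We may therefore freeze $w$ at the start of the block and use typicality to average the data. By (2), the mean is
$$-3(\sigma_z^2+v^\top Rv)(w-w^{\rm o})^\top Rv\le-cX^4\delta^2 .$$
The increase of $V$ over the block is thus at most
$$\mu mX^4\big[-c\delta^2+Cb^9(\epsilon^{1/4}\delta+\epsilon^{1/2})\big].$$

If $\|w-w^{\rm o}\|>\mu^{1/5}$, the first term dominates. For bounded $X$ this is because $\epsilon^{1/4}=O(\mu^{1/4})$, and for large $X$ because $\delta\ge1/2$. So $V$ falls by at least $c\mu^{7/5}m$ per block. This keeps $X\le Ck_0$, and it cannot continue for more than $Ck_0^2\mu^{-7/5}=o(\mu^{-3})$ steps. Part (a) follows.

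If $w^{\rm o}=w^*$, then (2) is an identity and needs no sign condition. Since $V$ is bounded near $w^*$, part (b) follows.

**Part (d).** We have $\log F_j=\mu u_je^3+O(\mu^2b^8)$. The mean of $u_je^3$ is positive at $w=0$, and hence on a small ball. Average on blocks of length $\mu^{-1/4}$.

**Part (c).** Here $w^*$ has a negative entry. The matrix $D_{w^*}R$ is similar to $R^{1/2}D_{w^*}R^{1/2}$, so it has a negative eigenvalue $-\lambda_1$. Let $p$ be a corresponding left eigenvector. Then $D_{w^*}p\ne0$. Near $w^*$ define
$$Q(w)=A(p^\top v)^2-\sum_iw_i+\sum_{w_i^*\ne0}w_i^*\log|w_i| .$$
Its increment is
$$\mu\nabla Q^\top D_wu\,z^3+\mu\varphi_1+\mu^2\varphi_2+O(\mu^3b^{12}),$$
where $\varphi_1=\nabla Q^\top D_wu\,(e^3-z^3)$ and $\varphi_2=\frac12e^6u^\top D_w\nabla^2Q\,D_wu$.

The function $\varphi_1$ vanishes to second order at $v=0$. Its mean for fixed $w$ is
$$3\sigma_z^2\big(2A\lambda_1(p^\top v)^2+v^\top Rv\big)+O(\|v\|^3).$$
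The mean of $\varphi_2$ at $v=0$ is
$$m_6\big(A\,p^\top D_{w^*}RD_{w^*}p-\tfrac12\operatorname{Tr}\{D_{w^*}R\}\big).$$
Choose $A$ large and then $c_0$ small. On the ball, the two means are at least $c\|v\|^2$ and $c$, respectively.

On blocks of length $\mu^{-1/4}$, freezing $w$ changes $\varphi_1$ by $O(b^{12}(\|v\|\mu^{3/4}+\mu^{3/2}))=o(\|v\|^2+\mu)$. The averaging error for $\varphi_1$ is $o(\|v\|^2)$. Both errors for $\varphi_2$ are $o(1)$. So these terms raise $Q$ by at least $c\mu^{-1}$ over the segment.

Multiply the $z^3$ term by the indicator that $\|v\|\le c_0$, $\|u\|\le Cb$ and $|z|\le b$. Given the input, the resulting terms are martingale differences. By Azuma's inequality, their sum is at most $b^5\mu^{-1/2}$ in modulus, outside an event of probability smaller than every power of $\mu$. This is the additional condition in the definition of a typical segment. It follows that $Q$ increases by at least $c\mu^{-1}$, although it is bounded on the ball. ∎

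## Appendix B: Proof of Lemma 4

**Step 1.** We show that, with probability at least $e^{-Cb^2}$, we have $B(n+M)\le Cb$, $\|\hat v(n+M)\|\ge c$ and, for NNLMF, $\|\hat w(n+M)\|\ge c$.

Fix a large constant $K_0$, and consider the choice of samples that makes $n$ exposed. If it gives $\|w(n+M)\|\le K_0$, then $\hat w(n+M)=w(n+M)+o(1)$ for that choice. Apply (P2) to the entries of $\hat w(n+M)$ and $\hat v(n+M)$.

Otherwise, consider the steps leading from $w(n+M)$ to $\hat w(n+M)$. For NNLMF they multiply the entries by the factors $F_j$. For LMF they have the form
$$v^+=\big[I-\mu(z^2+ze+e^2)uu^\top\big]v+\mu z^3u .$$
This matrix is symmetric, with eigenvalues $1$ and $F=1-\mu(z^2+ze+e^2)\|u\|^2$. All these factors equal one when the $M$ chosen samples vanish. Apply (P2) to the factors and to the entries of $w(n+M)$. This gives $\|\hat w(n+M)\|\ge cK_0-C$, which suffices for large $K_0$.

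**Step 2.** For LMF, some $\Delta_j$ is now at least $c$. For NNLMF, either some $\Delta_j\ge c'$, or every entry of $\hat w$ is within $c'$ of $0$ or $w_i^*$. For small $c'$, the second case places $\hat w$ near one of finitely many corner points, different from both $0$ and $w^*$.

At such a corner there are taps $i,j$ with $w_j=w_j^*\ne0$, $w_i=0$ and $v_i\ne0$. Put $h=|i-j|$. After $2M$ zeros, use two impulses $a_1\mu^{-1/4}$ and $a_2\mu^{-1/4}$, spaced $h$ steps apart. The noise values that they meet are at most $b$ with conditional probability at least $1/2$.

As $\mu\to0$, the updates converge to $w\mapsto w-D_wx(x^\top v)^3$. Starting at the corner, the total change of $w_j$ is a polynomial in $(a_1,a_2)$. Its lowest-order part is
$$-w_j^*\big(a_1a_2^3v_{j-h}^3+a_2a_1^3v_{j+h}^3\big),$$
where entries outside the filter are zero. This part is nonzero. Fix amplitudes for which the change is nonzero and smaller than $|w_j^*|/2$ in modulus.

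By continuity, the test input gives $\Delta_j\ge c$ near the corner, for small $c'$ and $\mu$. By (P2), we reach $\Delta_j\ge c$ and $B\le C\mu^{-1/4}$ with probability at least $\exp(-C\mu^{-1/2})$.

In all cases we now have $\chi_j\ge c\mu$, and Lemma 1 finishes the proof. ∎

## Appendix C: Proof of Lemma 6

Put $u^\sharp=\sqrt L\,x$ and
$$W=\frac\mu r\Big[u(z-ru^\top y)^3-u^\flat(z^\flat-ru^{\flat\top}y)^3\Big].$$
Its terms are bounded by $C_K\mu r^{j-1}b^{4-p-q}\|u^\sharp\|^p|z^\sharp|^q$, where $0\le j\le3$, $p\le j+1$, $q\le3-j$ and $p+q\ge1$.

The nonzero values of $\sqrt L\gamma$ and $z^\sharp$ exceed one in norm, and $H$ is summable. So $\sum\|u^\sharp\|$, $\sum\|u^\sharp\|^2$ and $\sum|z^\sharp|^a$ for $0<a\le\beta$ are all at most $C\Lambda L$. Hölder's inequality gives
$$\sum\|u^\sharp\|^p|z^\sharp|^q\le C(\Lambda L)^{\max\{1,\ p/2+q/\beta\}} .$$

For given $j$, the largest exponent is $s_j=(j+1)/2+(3-j)/\beta\in(1,2]$. It is attained only by the term with no factor of $b$. By (10),
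$$\mu r^{j-1}L^{s_j}=\big(\mu r^{-1}L^{1/2+3/\beta}\big)^{1-j/3}\big(\mu r^2L^2\big)^{j/3}\le1 .$$
All other terms gain a positive power of $\mu$. This proves the bound on $\sum\|W\|$. If $\alpha=2/3$ and $\beta>4$, the first factor on the right tends to zero for $j<3$. Only the term $-x(x^\top y)^3$ then remains.

Apart from $W$ and the increment of $\xi$, the increment of $\theta$ is $\mu$ times a polynomial in $y$. Its coefficients are bounded combinations of degree-four monomials in $(u^\flat,z^\flat)$, and its mean for fixed $y$ is $f(y)+o(1)$. Moreover, the increment of $y$ equals $D$ times that of $\xi$, plus $O(\mu b^4+\|W\|)$.

Split the window into blocks of length $\mu^{-9/10}$. On $\mathcal G$, the oscillation of $\xi$ in a block is at most $C\mu^{1/5}/r\le C\mu^{1/30}$. The oscillation of $y$ is therefore at most $C(\mu^{1/30}+\sum_{\rm block}\|W\|)$. Freezing $y$ in each block produces a total error at most
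$$Cb^4\Big(T\mu^{1/30}+\mu^{1/10}\sum\|W\|\Big)=o(1).$$
Averaging on $\mathcal G$ adds $O(T\mu^{1/10})$. This proves (13).

Finally,
$$\sum\|\mu ue^3\|^2\le CT\mu b^8+2r^2\Big(\sum\|W\|\Big)^2 .$$
If $r\to0$, or if $\Lambda$ is small, all NNLMF factors are close to one. Summing their logarithms gives (14). The formula for $y$ follows from (14) for NNLMF and is exact for LMF. ∎

## Appendix D: Proof of Theorem 3

The bounds $0<\Gamma<\infty$ were obtained in the proof of Theorem 4, which does not use Theorem 3.

We use two standard estimates. First, condition on an input that satisfies its part of $\mathcal G$. The process $\xi(n_0+t/\mu)$ then obeys the large deviation principle in the uniform norm, with speed $L$ and rate $I(\dot\xi)$. Indeed, its increments are independent, symmetric and $o(1/L)$, and its covariance is $(m_6Rt+o(1))/L$. The Gärtner–Ellis theorem [15] applies on finite time grids, and Bernstein's inequality controls the oscillations between grid points. This holds along every sequence of such inputs, so the bounds are uniform in the input.

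Second, on a fixed ball, the recursion in Lemma 6 has total Lipschitz constant at most $C_K(T+\|x\|_4^4)$. By Gronwall's inequality, its solution is uniformly stable under perturbations of the initial point, of $\xi$ in the uniform norm, and of $x$ in $\ell^4$.

### A. Paths that become large during a burst

**Lemma 8.** The limit (15) is unchanged if we admit paths that reach norm $K$ at an intermediate step.

*Proof.* A drift can be stopped at any time. So suppose that a path of cost at most $\Lambda$ has $\|y(n)\|\ge K$ during a burst, and fix $\delta\in(0,1)$.

The sequence $B(m)-1$ formed from the samples of this burst has $\ell^2$ norm at most $C\sqrt\Lambda$. Hence $B(m)-1\le\delta$ for some $m\in[n,n+J]$, where $J$ depends only on $\delta$ and $\Lambda$. Set all samples from time $m$ on to zero, and drop all later moves. The earlier innovations are unchanged, and the later ones have $\ell^2$ norm $O(\delta)$. The cost rises by $O(\delta^2)$ at most.

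Regard the samples at times $n-M+1,\dots,m-1$ as variables. The entries of $y(n)$, and the factors (16) of the at most $J+M$ remaining steps, are polynomials in these variables. Their degrees are bounded in terms of $J$. Each factor equals one when the variables vanish.

Apply the Carbery–Wright inequality on a cube of diameter $\delta$ around the current values. By equivalence of norms, some point of the cube has $\|y(n)\|\ge cK$ and all $|F|\ge c$, where $c=c(\delta,\Lambda)>0$. Each step multiplies $|y|$ by at least $\min\{1,|F|\}$. The modified path thus ends with norm at least $c'(\delta,\Lambda)K$, at an extra cost $O(\delta)$. Let $K\to\infty$ and then $\delta\to0$. ∎

### B. Lower bound on $\tau$

Fix $0<\Gamma'<\Gamma$. By Lemma 8, choose $\delta>0$ and $K$ so that every path from $0$ that reaches norm $K$ costs more than $\Gamma'+3\delta$. Then fix a large $T$.

Combine (11) with the conditional large deviation upper bound, and take a union bound over windows. For each $\eta>0$, w.h.p. every window starting before $e^{\Gamma'L}$ has the following properties. It is $\Lambda$-regular for a fixed large $\Lambda$, and $\xi$ is within $\eta$ of some $\int\zeta$ with
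$$\tfrac12\|\gamma\|_2^2+I(\zeta)\le\Gamma'+\delta .$$
By Lemma 7, the entries of $y$ outside $\mathcal S$ stay below $\eta$ until the first exit from $\{\|y\|\le K+1\}$. Also, w.h.p. no innovation exceeds $b$ between times $-1/\mu$ and $2\mu^{-3}$.

Suppose that the probability of an exit between $n_s$ and $e^{\Gamma'L}$ does not tend to zero. Then there is a sequence of realizations, with $\mu\to0$ and $\eta\to0$, that have all these properties and such an exit. Take the window that begins $T/\mu$ steps before the exit, or at $n_s$ if this is later.

Discard the entries of $\gamma$ with norm below $\epsilon$. This changes $x$ by $O(\sqrt\epsilon)$ in $\ell^4$ and leaves a bounded number of entries. Along a subsequence, these entries converge and form clusters with fixed internal spacings and diverging mutual distances. Approximate the response to each cluster by a burst, with arbitrarily small errors in $\ell^2$ and in cost.

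By the stability estimate, the trajectory up to the exit is followed arbitrarily closely by a path of cost at most $\Gamma'+2\delta$. This path reaches norm $K$, and stays in the ball of radius $K+2$ before the exit step. If a cluster is in progress at the beginning of the window, we start the path just after it.

If the window begins at $n_s$, the path can be started at $0$, which contradicts the choice of $K$.

Otherwise the path has total drift time $T$. Divide this time into $\sqrt T$ equal pieces. Some piece other than the last has cost $O(T^{-1/2})$. On that piece, the uncontrolled flow contracts exponentially, the control contributes $O(T^{-1/4})$, and the bursts contribute $O(T^{-1})$. So the piece ends at a point of norm $O(T^{-1/4})$.

That point can be reached from $0$ by a drift of cost $O(T^{-1/2})$. For large $T$, we obtain a path from $0$ to norm $K$ with cost below $\Gamma'+3\delta$, again a contradiction. Hence $\tau\ge e^{\Gamma'L}$ w.h.p.

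### C. Upper bound on $\bar\tau$

Fix $\delta>0$ and $K$. Choose a path from $0$, of cost at most $\Gamma+\delta$, that ends with $\|y\|\ge K$. Start a window at a settled time, with $n_1=n_0$.

Approximate the innovation sequence of each burst by a finitely supported one. Place these sequences at the corresponding times in the window, shifted by $O(\mu^{-1/2})$ steps so that their mutual distances diverge. Require each innovation at a nonzero position to be within distance one of $\sqrt L$ times its prescribed value. Require all other innovations to be at most $b$. Given this input, require $\xi$ to be uniformly close to the integral of the drift control.

The Gaussian density and the conditional large deviation lower bound give this event probability at least $e^{-(\Gamma+2\delta)L}$. By (12), for large $\Lambda$ we may also require $\Lambda$-regularity, losing at most a factor two.

Lemma 6 and the stability estimate then give $\|y\|\ge K/2$ at the end of the path. After another $\mu^{-1/2}$ steps this remains true with $K/3$, and $B\le Cb$. The next $M$ noise values are at most $b$ with probability tending to one. So $\hat w=w+o(r)$, and some $j\in\mathcal S$ has
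$$\Delta_j\ge cKr,\qquad\chi_j\ge cK^2L^{-2},$$
with $c$ independent of $K$.

By Lemma 1, a cascade follows with probability at least $\exp(-CL/K-Cb^2)$. From an exposed time, Lemma 4 gives a cascade with probability $e^{-o(L)}$. Lemma 5 now yields
$$\bar\tau\le\exp\{(\Gamma+4\delta+C/K)L\}$$
w.h.p. Let $K\to\infty$ and $\delta\to0$. ∎
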